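\documentclass[12pt]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\Reff}{\mathcal{R}_{\mathrm{eff}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
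\DeclareMathOperator{\Mod}{Mod}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[One-sided energies and orientations]{A Kadison--Singer theorem for one-sided energies and orientations for modulus on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Suppose that on every edge of a finite connected network, conductance times effective resistance is at most $\eps$. We show that the edges can be oriented so that, for all disjoint vertex sets $A,B$ and all $1\le p\le 2$, the $p$-modulus of the directed walks from $A$ to $B$ is $\frac12\pm C\eps^{1/1000}$ times that of the undirected walks. The constant $C$ is universal, and neither the factor $\frac12$ nor the range of $p$ can be improved. For $p=2$ this is an analogue, for effective conductance, of the orientation theorem of Nash-Williams. To prove it we extend the Kadison--Singer theorem of Marcus, Spielman and Srivastava, with a weaker power of $\eps$, from squares of linear forms to squares of their positive parts.
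\end{abstract}

\maketitle

\section{Introduction}

Many networks are built from links that could carry traffic in either direction, but are operated in only one. Making every link one-way must cost about half of the connectivity, since a link that helps on the way from $s$ to $t$ no longer helps on the way back. One would like to know whether the directions can be chosen, once for all sources and targets, so that nothing more is lost.

The answer depends on how connectivity is measured. For minimum cuts it is yes, by a classical theorem of Nash-Williams \cite{NW}. For shortest paths it is no \cite{CT}. Effective conductance lies between the two, because it takes into account both the number of routes and their length. Here even the statement of the problem requires a notion of effective conductance on directed graphs. Albin and Poggi-Corradini \cite[Section 1.3]{AP} point out that modulus supplies one, and they show that its reciprocal is the least expected overlap of two independent, identically distributed random routes. The orientation problem is not posed in \cite{AP}, but their framework makes it natural.

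In this paper we solve it for networks whose edges have small effective resistance. This hypothesis is the counterpart for $p=2$ of high edge-connectivity, and no dependence on the size of the network is needed.

\subsection{Modulus on oriented graphs}

Unless stated otherwise, $G=(V,E,\si)$ is a finite connected undirected graph with weights $0<\si(e)<\infty$. Parallel edges are allowed and loops are not. An {\it orientation of $F\subset E$} assigns a tail $e^-$ and a head $e^+$ to each $e\in F$. In the resulting graph $\vec G$, a walk may cross $e\in F$ only from tail to head, while the edges of $E\setminus F$ remain two-way. We name the ends of a two-way edge arbitrarily, and for $f:V\to\R$ we put $\nabla f(e)=f(e^+)-f(e^-)$. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

Let $\Ga$ be a family of walks. A density $\rho\in\R^E_{\ge0}$ is {\it admissible} for $\Ga$ if every walk in $\Ga$ has $\rho$-length at least $1$. For $1\le p<\infty$, the {\it $p$-modulus} of $\Ga$ is
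\[
\Mod_p(\Ga)=\inf\Big\{\sum_{e\in E}\si(e)\rho(e)^p:\ \rho\text{ admissible for }\Ga\Big\}.
\]
For disjoint nonempty $A,B\subset V$, let $\Ga(A,B)$ be the family of walks from $A$ to $B$ in $G$, and let $\vec\Ga(A,B)$ be the family of such walks in $\vec G$. We will use the standard description of their moduli by vertex potentials.

\begin{lemma}\label{lem:potential}
For $1\le p<\infty$, the modulus $\Mod_p\vec\Ga(A,B)$ is the infimum of
\[
\sum_{e\in F}\si(e)\,(\nabla f(e))_+^p+\sum_{e\in E\setminus F}\si(e)\,|\nabla f(e)|^p
\]
over all $f:V\to\R$ with $f=0$ on $A$ and $f=1$ on $B$.
\end{lemma}

\begin{proof}
Given $f$, the density equal to $(\nabla f)_+$ on $F$ and to $|\nabla f|$ elsewhere is admissible. Given an admissible $\rho$, let $f(v)$ be the smaller of $1$ and the $\rho$-distance from $A$ to $v$ in $\vec G$. Then $f$ has the required boundary values, $(\nabla f)_+\le\rho$ on $F$, and $|\nabla f|\le\rho$ elsewhere.
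\end{proof}

\subsection{Connection to classical results}

The quantity $\Mod_1\Ga(s,t)$ is the size of a minimum cut, and $\Mod_2\Ga(s,t)=\Reff(s,t)^{-1}$ is the effective conductance; see \cite{Duffin,ABPPW}. We write $\Reff(e)$ for the effective resistance between the ends of $e$. In this language the theorem of Nash-Williams reads as follows.

\begin{theorem}[\cite{NW}]\label{thm:NW}
If $\si\equiv1$, then $E$ has an orientation such that, for all $s\neq t$,
\[
\Mod_1\vec\Ga(s,t)\ge\left\lfloor\tfrac12\Mod_1\Ga(s,t)\right\rfloor .
\]
\end{theorem}

For infinite graphs see \cite{AMM}. When all degrees are even, any Eulerian orientation proves Theorem \ref{thm:NW}. However, an Eulerian orientation can destroy almost all of the $2$-modulus, even if every edge has small resistance (Example \ref{ex:euler}). An independent random orientation can destroy all of it (Example \ref{ex:random}).

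The classical result on halving a quadratic energy is the solution of the Kadison--Singer problem by Marcus, Spielman and Srivastava, in the discrepancy form proposed by Weaver \cite{Weaver}.

\begin{definition}
Vectors $v_1,\dots,v_m\in\R^n$ form an {\it $\eps$-system} if
\[
\sum_{i=1}^m\ip{v_i}{x}^2\le|x|^2\quad\text{for all }x\in\R^n,\qquad\text{and}\qquad |v_i|^2\le\eps\quad\text{for all }i.
\]
\end{definition}

\begin{theorem}[\cite{MSS}, see also \cite{AW}]\label{thm:MSS}
For every $\eps$-system there are signs $s_i=\pm1$ such that $\big|\sum_i s_i\ip{v_i}{x}^2\big|\le C\sqrt\eps\,|x|^2$ for all $x$, where $C$ is universal.
\end{theorem}

Theorem \ref{thm:MSS} splits the edges into two classes, each carrying about half of the energy of every potential. By Lemma \ref{lem:potential}, an orientation has to do something different: the edges that count are those along which $f$ increases, and this set changes with $f$. In other words, $t^2$ must be replaced by $t|t|$. The resulting sum is not a quadratic form, so Theorem \ref{thm:MSS} and its matrix extensions, such as \cite{Kathuria}, do not apply to it. Sparsification of the same one-sided energy by random sampling is studied by Yoshida \cite{Yoshida}.

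\subsection{Main results}

Our first result is the orientation theorem.

\begin{theorem}\label{thm:orient}
There is a universal constant $C$ with the following property. Let $G=(V,E,\si)$ be a finite connected graph, let $0<\eps\le1$, and put
\[
\delta=C\eps^{1/1000},\qquad F=\{e\in E:\ \si(e)\Reff(e)\le\eps\}.
\]
Then $F$ has an orientation such that, for all disjoint nonempty $A,B\subset V$ and all $1\le p\le2$,
\begin{equation}\label{eq:lower}
\Mod_p\vec\Ga(A,B)\ge\left(\tfrac12-\delta\right)\Mod_p\Ga(A,B).
\end{equation}
If $F=E$, then the same orientation also satisfies
\begin{equation}\label{eq:upper}
\Mod_p\vec\Ga(A,B)\le\left(\tfrac12+\delta\right)\Mod_p\Ga(A,B).
\end{equation}
\end{theorem}

It is a consequence of the following nonlinear version of Theorem \ref{thm:MSS}.

\begin{theorem}\label{thm:KS}
There is a universal constant $C$ with the following property. Let $v_1,\dots,v_m\in\R^n$ be an $\eps$-system, and let $\varphi_i(t)=\alpha_it_+^2+\beta_it_-^2$ with $\alpha_i,\beta_i\in[-1,1]$. Then there are signs $s_i=\pm1$ such that
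\[
\Big|\sum_{i=1}^m s_i\,\varphi_i(\ip{v_i}{x})\Big|\le C\eps^{1/1000}|x|^2\qquad\text{for all }x\in\R^n .
\]
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(a)] Foster's identity \cite{Foster} says that $\sum_e\si(e)\Reff(e)=|V|-1$. So in an arbitrary network, Theorem \ref{thm:orient} leaves fewer than $|V|/\eps$ edges two-way.
\item[(b)] The factor $\frac12$ is optimal (Example \ref{ex:half}). For $p>2$, no positive factor is possible under the same hypothesis (Example \ref{ex:largep}).
\item[(c)] We have not tried to optimize the exponent $1/1000$, and we do not know whether it can be raised to $1/2$. The proof does not give an efficient algorithm.
\item[(d)] The proof does not use Theorem \ref{thm:MSS}.
\end{itemize}
\end{remark}

The paper is organized as follows.
\begin{itemize}
\item We recall a principle from the recent work on the Koml\'os problem \cite{GFL,KL}: a convex set contains a signed sum, up to a translation, if it carries a nearly translation invariant measure (Section \ref{sec:signs}).
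\item We prove that sums of one-sided squares have small metric entropy, with a bound independent of the dimension. This is the main new estimate (Section \ref{sec:entropy}).
\item From it we build a measure that is nearly invariant in most coordinates. A minimax argument, in which the allowed error is shared among blocks of coordinates, then replaces ``most'' by ``all'' and proves Theorem \ref{thm:KS} (Section \ref{sec:KS}).
\item We deduce Theorem \ref{thm:orient} and its probabilistic meaning (Section \ref{sec:orient}), and we close with examples (Section \ref{sec:examples}).
\end{itemize}

Below, $C$ denotes a universal constant that may change from line to line, and {\it small} means smaller than a universal positive constant. The binary entropy function is $h(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$.

\section{Signs from nearly invariant measures}\label{sec:signs}

For a finitely supported probability mass function (pmf) $P$ on $\R^d$, let $\overline P$ be its mean, and for $u\in\R^d$ let
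\[
\Delta(P,u)=\frac12\sum_x|P(x+u)-P(x)|.
\]
This is an even, subadditive function of $u$.

The next lemma is not ours. The principle is due to Guo, Fang and Lu \cite{GFL}, and the discrete form and its proof follow Karingula and Lovett \cite{KL}. We include the argument so that nothing below depends on those preprints.

\begin{lemma}\label{lem:sign}
Let $P$ be a finitely supported pmf on $\R^d$, and let $u_1,\dots,u_m\in\R^d$ satisfy $\Delta(P,6u_i)\le\frac13$. Then there are signs $s_i=\pm1$ with
\[
\overline P+\sum_{i=1}^m s_iu_i\in\conv(\supp P).
\]
\end{lemma}

\begin{proof}
We use induction on $m$, for all $d$ at once. The case $m=0$ is clear. Let $v=3u_m$ and define a pmf $P'$ on $\R^d\times\{0,1\}\subset\R^{d+1}$ by
\[
P'(x,0)=\tfrac12\max\{P(x+v),P(x-v)\},\qquad P'(x,1)=\tfrac12\min\{P(x+v),P(x-v)\}.
\]
Its mean is $(\overline P,\beta)$, where $\beta=\frac12(1-\Delta(P,2v))\ge\frac13$. Sorting two pairs of numbers does not increase their $\ell^1$ distance, so $\Delta(P',(6u_i,0))\le\Delta(P,6u_i)\le\frac13$. By induction there are signs such that $z=\overline P+\sum_{i<m}s_iu_i$ satisfies $(z,\beta)\in\conv(\supp P')$.

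Write $(z,\beta)$ as a convex combination of points of $\supp P'$. The points $(x,1)$ have total weight $\beta$, and for them both $x+v$ and $x-v$ lie in $\supp P$. For the points $(x,0)$, at least one of $x\pm v$ does. Hence there is $a$ with $|a|\le1-\beta$ such that $z+tv\in\conv(\supp P)$ for all $t\in[a-\beta,a+\beta]$. If $a\ge0$, this interval contains $\frac13$, because $a-\beta\le1-2\beta\le\frac13\le a+\beta$. Likewise it contains $-\frac13$ if $a\le0$. Since $v/3=u_m$, this gives the last sign.
\end{proof}

We will apply the lemma to measures whose near invariance can be read off from their mean. Fix
\[
K=72,\qquad \Omega_m=\{-K,\dots,K\}^m\subset\Z^m .
\]

\begin{definition}
A pmf $P$ on $\Omega_m$ is {\it decreasing} if $P(\xi)\ge P(\xi')$ whenever $\xi,\xi'\in\Omega_m$ and $\xi\le\xi'$ coordinatewise. Its {\it deficit} in coordinate $j$ is $d_j(P)=-\overline P_j$.
\end{definition}

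Products and convex combinations of decreasing pmfs are decreasing. Let $\mathbf e_j$ be the $j$th coordinate vector.

\begin{lemma}\label{lem:decreasing}
If $P$ is decreasing, then $d_j(P)\ge0$. If also $d_j(P)\le\frac12$, then $\Delta(P,\mathbf e_j)\le1/K$.
\end{lemma}

\begin{proof}
The $j$th marginal $\pi$ of $P$ is nonincreasing. Thus $\pi(K)\le1/(2K+1)$, and
\[
d_j(P)=\sum_{k=1}^Kk\,\big(\pi(-k)-\pi(k)\big)\ge K\big(\pi(-K)-\pi(K)\big)\ge0 .
\]
On each lattice line in the direction $\mathbf e_j$, the function $P$ jumps up from $0$ at $\xi_j=-K$ and then decreases to $0$. So $\Delta(P,\mathbf e_j)=\pi(-K)\le\frac1{2K+1}+\frac{d_j(P)}K$.
\end{proof}

\section{The entropy of one-sided energies}\label{sec:entropy}

This section is devoted to the following estimate.

\begin{proposition}\label{prop:entropy}
Let $\eta>0$ be small, with $1/\eta$ an integer, and let $a_1,\dots,a_m\in\R^n$ be an $\eta^{120}$-system. Let $\cC\subset[0,1]^m$ be the set of all vectors $b$ of the form
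\[
b_j=\min\Big\{1,\ \sum_k\ip{a_j}{x_k}_+^2\Big\},
\]
where $(x_k)$ is a finite family in $\R^n$ with $\sum_k|x_k|^2\le m/\eta$. Then there is a set $\cS\subset[0,1]^m$ with $|\cS|\le e^{\eta^2m}$ such that every $b\in\cC$ is within $\ell^1$ distance $C\eta m$ of $\cS$.
\end{proposition}

Without the positive parts, $b$ could be estimated from a few Gaussian combinations of the $x_k$. Such combinations forget the signs of the numbers $\ip{a_j}{x_k}$. We use instead the identity
\begin{equation}\label{eq:layer}
t_+^2=\int_0^\infty\mathbf 1\{t/\tau>1\}\,2\tau\,d\tau,
\end{equation}
which turns $b_j$ into a count of large entries among randomly rescaled vectors, and we find the large entries by hashing. Both devices come from streaming algorithms \cite{AKO,CCF}. The difficulty is that the total energy of the rescaled vectors grows with the number of scales. We therefore split each vector into layers of bounded energy. Higher layers lie in much smaller subspaces and can be described much more accurately, and the large entries are recovered from the top layer down.

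\subsection{A greedy decomposition}

The layers come from orthogonal matching pursuit \cite{PRK}.

\begin{lemma}\label{lem:greedy}
Let $a_1,\dots,a_m$ be an $\eps$-system. To each $x\in\R^n$ and $\la>0$ one can assign a set $J_\la(x)\subset\{1,\dots,m\}$, nonincreasing in $\la$, and a vector $T_\la(x)\in\spn\{a_j:j\in J_\la(x)\}$, so that for $0<\la\le\la'$:
\begin{itemize}
\item[(a)] $|\ip{a_j}{x-T_\la(x)}|\le\la$ for all $j$;
\item[(b)] $\int_0^\infty|J_\la(x/\tau)|\,2\tau\,d\tau\le\eps\la^{-2}|x|^2$;
\item[(c)] $\int_0^\infty|T_\la(x/\tau)-T_{\la'}(x/\tau)|^2\,2\tau\,d\tau\le2\log(\la'/\la)\,|x|^2$;
\item[(d)] $\int_0^\infty\#\{j:|\ip{a_j}{T_{\la'}(x/\tau)}|>\la\}\,2\tau\,d\tau\le9\la^{-2}\big(1+2\log(3\la'/\la)\big)|x|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $j_1,\dots,j_{k-1}$ have been chosen, and let $p_{k-1}$ be the orthogonal projection of $x$ onto the span of $a_{j_1},\dots,a_{j_{k-1}}$, with $p_0=0$. Put $\mu_k=\max_j|\ip{a_j}{x-p_{k-1}}|$. If $\mu_k=0$, stop. Otherwise let $j_k$ be the least index attaining the maximum. The span grows at each step, so the procedure stops.

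The increments $g_k=p_k-p_{k-1}$ are orthogonal, and $\sum_k|g_k|^2\le|x|^2$. Since $x-p_k\perp a_{j_k}$, we have $\mu_k=|\ip{a_{j_k}}{g_k}|\le\sqrt\eps\,|g_k|$. Let $\nu_k=\min(\mu_1,\dots,\mu_k)$ and define
\[
J_\la(x)=\{j_k:\nu_k>\la\},\qquad T_\la(x)=\sum_{k:\,\nu_k>\la}g_k .
\]
Then $T_\la(x)=p_{k-1}$ for the first $k$ with $\mu_k\le\la$, which proves (a).

Replacing $x$ by $x/\tau$ leaves the $j_k$ unchanged and divides $g_k$ and $\nu_k$ by $\tau$. So the integral in (b) equals $\la^{-2}\sum_k\nu_k^2\le\eps\la^{-2}|x|^2$. By orthogonality, the integral in (c) equals
\[
\sum_k|g_k|^2\int_{\nu_k/\la'}^{\nu_k/\la}\frac{2\,d\tau}{\tau}\le2\log(\la'/\la)\,|x|^2 .
\]
For (d), let $z=x/\tau$ and write
\[
T_{\la'}(z)=z-\big(z-T_{\la/3}(z)\big)-\big(T_{\la/3}(z)-T_{\la'}(z)\big).
\]
By (a) and the definition of an $\eps$-system, the number of indices counted in (d) is at most
\[
\#\{j:|\ip{a_j}{z}|>\la/3\}+9\la^{-2}\,|T_{\la/3}(z)-T_{\la'}(z)|^2 .
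\]
The first term integrates to $9\la^{-2}\sum_j\ip{a_j}{x}^2\le9\la^{-2}|x|^2$, and (c) applies to the second.
\end{proof}

\subsection{Encoding and decoding}

\begin{proof}[Proof of Proposition \ref{prop:entropy}]
Put $\eps=\eta^{120}$, $\theta=\eta^4$, $\kappa=\eta^{-3}$, and for $i\ge0$ put
\[
\theta_i=10^{-i}\theta,\qquad\la_i=10^{14i}\theta,\qquad\text{so that}\qquad\eps\la_i^{-2}=\theta_i^{28}.
\]
Let $\cQ_i$ be the partition of $[0,1)$ into intervals of length $\theta_i^{23}$. Note that $\cQ_{i+1}$ refines $\cQ_i$.

\medskip
\noindent{\it Step 1: codes.} For each $i$ and each $J\subset\{1,\dots,m\}$, consider the Euclidean space of arrays $(W_Q)_{Q\in\cQ_i}$ with entries in $\spn\{a_j:j\in J\}$. In the ball $\sum_Q|W_Q|^2\le\theta_i^{-3}m$ of this space, fix a net of mesh $(\theta_i^3m)^{1/2}$. By the usual volume bound, it can be chosen with at most $(3\theta_i^{-3})^{|J|\,|\cQ_i|}$ points.

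A {\it code} is a sequence $(J_i,\widehat W_i)_{i\ge0}$ in which $|J_i|\le\theta_i^{26}m$ and $\widehat W_i=(\widehat W_{i,Q})_{Q\in\cQ_i}$ belongs to the net for $(i,J_i)$. Once $\theta_i^{26}m<1$, we must have $J_i=\varnothing$ and $\widehat W_i=0$. The logarithm of the number of codes is at most
\[
m\sum_{i\ge0}\Big(h(\theta_i^{26})+\theta_i^3\log(3\theta_i^{-3})\Big)\le\eta^2m .
\]

A code determines a vector $\widehat b\in[0,1]^m$ as follows. Fix $j$. Define functions $Z_i:\cQ_i\to\R$ by downward recursion, starting from $Z_i=0$ when $\theta_i^{26}m<1$:
\[
Y_i(Q)=\ip{a_j}{\widehat W_{i,Q}}+\sum_{Q'\in\cQ_{i+1},\,Q'\subset Q}Z_{i+1}(Q'),\qquad
Z_i(Q)=Y_i(Q)\,\mathbf 1\{|Y_i(Q)|>5\theta_i\}.
\]
Then set
\[
\widehat N_j=\#\{Q\in\cQ_0:Z_0(Q)>1\},\qquad\widehat b_j=\min\{1,\widehat N_j/\kappa\}.
\]
Let $\cS$ be the set of vectors $\widehat b$ obtained in this way. Now fix $b\in\cC$, given by a family $(x_k)$. We will construct a random code with $\bE\|\widehat b-b\|_1\le C\eta m$.

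\medskip
\noindent{\it Step 2: the random code.} Independently for each $k$, take a Poisson process on $(0,2|x_k|)$ with intensity $2\kappa\tau\,d\tau$, and form the vector $x_k/\tau$ for each of its points $\tau$. List all of these vectors as $z_1,\dots,z_N$. Put
\[
J_i=\bigcup_{l\le N}J_{\la_i}(z_l),\qquad u_{i,l}=T_{\la_i}(z_l),\qquad w_{i,l}=u_{i,l}-u_{i+1,l}.
\]
We have $\kappa\sum_k|x_k|^2\le m/\theta\le m/\theta_i$. Since $\theta$ is small, parts (b), (c) and (d) of Lemma \ref{lem:greedy} give
\begin{equation}\label{eq:means}
\begin{gathered}
\bE|J_i|\le\theta_i^{27}m,\qquad\qquad\bE\sum_l|w_{i,l}|^2\le C\theta_i^{-1}m\le\theta_i^{-2}m,\\
\bE\,\#\{(j,l):|\ip{a_j}{u_{i,l}}|>\theta_i\}\le C(i+1)\theta_i^{-3}m\le\theta_i^{-4}m .
\end{gathered}
\end{equation}
Give each $l$ an independent label $\omega_l$, uniform on $[0,1)$, and for $Q\in\cQ_i$ let
\[
W_{i,Q}=\sum_l\big(\mathbf 1\{\omega_l\in Q\}-\theta_i^{23}\big)\,w_{i,l}\ \in\ \spn\{a_j:j\in J_i\}.
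\]
Given the $z_l$, the coefficients in this sum are independent and centered, with variance at most $\theta_i^{23}$. Hence $\bE\sum_Q|W_{i,Q}|^2\le\theta_i^{-2}m$. By Markov's inequality, the event
\begin{equation}\label{eq:E1}
|J_i|\le\theta_i^{26}m\quad\text{and}\quad\sum_{Q\in\cQ_i}|W_{i,Q}|^2\le\theta_i^{-3}m\qquad\text{for all }i
\end{equation}
fails with probability at most $2\sum_i\theta_i$. When \eqref{eq:E1} holds, we take the code $(J_i,\widehat W_i)$, where $\widehat W_i$ is a net point nearest to $W_i$. Otherwise we take an arbitrary fixed code.

\medskip
\noindent{\it Step 3: a typical coordinate.} Let $j$ be uniform on $\{1,\dots,m\}$ and independent of everything else. Write
\[
U_i(l)=\ip{a_j}{u_{i,l}},\qquad y_i(l)=\ip{a_j}{w_{i,l}}=U_i(l)-U_{i+1}(l).
\]
We exclude four further events.

First, on \eqref{eq:E1} the average over $j$ of $\sum_Q\ip{a_j}{W_{i,Q}-\widehat W_{i,Q}}^2$ is at most $\theta_i^3$. So, outside a further event of probability at most $\sum_i\theta_i$,
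\begin{equation}\label{eq:E2}
|\ip{a_j}{W_{i,Q}-\widehat W_{i,Q}}|\le\theta_i\qquad\text{for all $i$ and all $Q\in\cQ_i$.}
\end{equation}

Second, by \eqref{eq:means}, outside an event of probability at most $2\sum_i\theta_i$,
\begin{equation}\label{eq:E3}
\sum_ly_i(l)^2\le\theta_i^{-3}\quad\text{and}\quad\#\{l:|U_i(l)|>\theta_i\}\le\theta_i^{-5}\qquad\text{for all }i .
\end{equation}
This event does not involve the labels. For the remaining two estimates, condition on $j$ and on the $z_l$, and assume \eqref{eq:E3}. The set
\[
H_i=\{l:\ |y_i(l)|>\theta_i^4\ \text{ or }\ |U_{i+1}(l)|>\theta_{i+1}\}
\]
then has at most $\theta_i^{-11}+\theta_{i+1}^{-5}\le2\theta_i^{-11}$ elements.

Third, two elements of $H_i$ have their labels in a common interval of $\cQ_i$ with probability at most $\frac12|H_i|^2\theta_i^{23}\le2\theta_i$. So, outside an event of probability at most $2\sum_i\theta_i$,
\begin{equation}\label{eq:E4}
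\text{for all $i$, each $Q\in\cQ_i$ contains $\omega_l$ for at most one $l\in H_i$.}
\end{equation}

Fourth, let $X_{i,Q}=\sum_{l\notin H_i}(\mathbf 1\{\omega_l\in Q\}-\theta_i^{23})\,y_i(l)$. Expanding the fourth power gives
\[
\sum_{Q\in\cQ_i}\bE X_{i,Q}^4\le\sum_{l\notin H_i}y_i(l)^4+3\theta_i^{23}\Big(\sum_ly_i(l)^2\Big)^2\le\theta_i^5+3\theta_i^{17}\le2\theta_i^5 .
\]
So, outside an event of probability at most $2\sum_i\theta_i$,
\begin{equation}\label{eq:E5}
|X_{i,Q}|\le\theta_i\qquad\text{for all $i$ and all $Q\in\cQ_i$.}
\end{equation}

Altogether, \eqref{eq:E1}--\eqref{eq:E5} hold with probability at least $1-9\sum_i\theta_i=1-10\theta$. On this event we also have $\theta_i^{23}\sum_{l\in H_i}|y_i(l)|\le\theta_i$, and therefore
\begin{equation}\label{eq:bucket}
\Big|\ip{a_j}{\widehat W_{i,Q}}-\sum_{l\in H_i,\ \omega_l\in Q}y_i(l)\Big|\le3\theta_i\qquad\text{for all $i$ and all $Q\in\cQ_i$.}
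\end{equation}

\medskip
\noindent{\it Step 4: recovering the large entries.} Assume \eqref{eq:E1}--\eqref{eq:E5}. We claim that for each $i$ there is $\widehat U_i\in\R^N$ such that
\begin{itemize}
\item[(i)] $|\widehat U_i(l)-U_i(l)|\le10\theta_i$ for all $l$;
\item[(ii)] if $\widehat U_i(l)\ne0$, then $l\in H_i$ and $|U_i(l)|>\theta_i$;
\item[(iii)] $Z_i(Q)=\sum_{l:\,\omega_l\in Q}\widehat U_i(l)$ for all $Q\in\cQ_i$.
\end{itemize}
If $\theta_i^{26}m<1$, then $U_i=0$ and $Z_i=0$, and we take $\widehat U_i=0$. Suppose the claim holds for $i+1$. By (ii) and the definition of $H_i$, the vector $\widehat U_{i+1}$ is supported in $H_i$.

For $l\notin H_i$ put $\widehat U_i(l)=0$. Then (i) holds for $l$, since $|U_i(l)|\le\theta_i^4+\theta_{i+1}$. If $Q\in\cQ_i$ contains no label from $H_i$, then $|Y_i(Q)|\le3\theta_i$ by \eqref{eq:bucket}. So $Z_i(Q)=0$, as (iii) requires.

Otherwise $Q$ contains $\omega_l$ for exactly one $l\in H_i$, and we put $\widehat U_i(l)=Z_i(Q)$. Here $Y_i(Q)=\ip{a_j}{\widehat W_{i,Q}}+\widehat U_{i+1}(l)$, so that
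\[
|Y_i(Q)-U_i(l)|\le3\theta_i+10\theta_{i+1}=4\theta_i .
\]
If $|Y_i(Q)|>5\theta_i$, then $\widehat U_i(l)=Y_i(Q)$ and $|U_i(l)|>\theta_i$. If not, then $\widehat U_i(l)=0$ and $|U_i(l)|\le9\theta_i$. In both cases (i) and (ii) hold, and the claim follows.

\medskip
\noindent{\it Step 5: conclusion.} By Step 4 and \eqref{eq:E4}, we have $\widehat N_j=\#\{l:\widehat U_0(l)>1\}$. By (i) and Lemma \ref{lem:greedy}(a), $|\widehat U_0(l)-\ip{a_j}{z_l}|\le11\theta$. Thus, with probability at least $1-10\theta$, the number $\widehat N_j$ lies between the two numbers
\[
N_j^\pm=\#\{l:\ip{a_j}{z_l}>1\pm11\theta\}.
\]
Let $q_j=\sum_k\ip{a_j}{x_k}_+^2$, so that $b_j=\min\{1,q_j\}$ and $\bE q_j\le1/\eta$. Since $|a_j|\le1$, values $\tau\ge2|x_k|$ would not contribute to $N_j^\pm$. So by \eqref{eq:layer}, given $j$, the variable $N_j^\pm$ is Poisson with mean $\kappa q_j(1\pm11\theta)^{-2}$. It follows that
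\[
\bE\,|N_j^\pm/\kappa-q_j|\le C\theta\,\bE q_j+C\,(\bE q_j/\kappa)^{1/2}\le C\eta .
\]
On the exceptional event we use $|\widehat b_j-b_j|\le1$. Hence $\bE|\widehat b_j-b_j|\le C\eta$. The code does not depend on $j$, so this says that $\bE\|\widehat b-b\|_1\le C\eta m$.
\end{proof}

\section{The one-sided Kadison--Singer theorem}\label{sec:KS}

\subsection{Small deficit on average}

\begin{proposition}\label{prop:average}
Let $\delta>0$ be small, with $1/\delta$ an integer, and let $a_1,\dots,a_m\in\R^n$ be a $\delta^{480}$-system. Let $P$ be the uniform pmf on
\[
D=\Big\{\xi\in\Omega_m:\ \sum_j\xi_j\ip{a_j}{x}_+^2\le2\delta|x|^2\ \text{ for all }x\in\R^n\Big\}.
\]
Then $P$ is decreasing, and $\sum_jd_j(P)\le\delta m/4$.
\end{proposition}

\begin{proof}
The set $D$ contains $0$ and is closed downward in $\Omega_m$, so $P$ is decreasing. We will show that $D$ is large, by moving a random point into $D$ with few changes.

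Let $\xi$ be uniform on $\Omega_m$, and take $\cC$ and $\cS$ from Proposition \ref{prop:entropy} with $\eta=\delta^4$. For $b\in[0,1]^m$ and $t\in\R$, Hoeffding's lemma gives $\bE e^{t\ip{\xi}{b}}\le e^{t^2K^2m/2}$. Therefore
\begin{equation}\label{eq:width}
\bE\sup_{b\in\cC}\ip{\xi}{b}\le CK\eta m+K\sqrt{2m\log|\cS|}\le C\delta^4m .
\end{equation}

Fix $\xi$ for the moment. Call $r\in\prod_j[0,\xi_j+K]$ a {\it repair} if
\[
\sum_j(\xi_j-r_j)\ip{a_j}{x}_+^2\le\delta|x|^2\qquad\text{for all }x.
\]
Repairs exist, and they form a compact set. Let $r(\xi)$ be one of least $\ell^1$ norm. As $(x_k)$ ranges over finite families, the pairs $(q,M)$ with $q_j=\sum_k\ip{a_j}{x_k}_+^2$ and $M=\sum_k|x_k|^2$ form a convex cone. The Lagrangian
\[
\mathcal L(r;q,M)=\sum_jr_j+\ip{\xi-r}{q}-\delta M
\]
has supremum $\|r\|_1$ over this cone if $r$ is a repair, and $+\infty$ otherwise. It is affine in $r$ and in $(q,M)$, and $r$ ranges over a compact box. By the minimax theorem \cite{Sion},
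\[
\|r(\xi)\|_1=\sup_{(q,M)}\ \min_r\ \mathcal L(r;q,M).
\]
Choosing $r_j=(\xi_j+K)\mathbf 1\{q_j>1\}$ shows that the inner minimum is at most $\sum_j\xi_j\min\{1,q_j\}-\delta M$. This is negative if $M>m/\eta$, because $\delta/\eta\ge K$. Hence $\|r(\xi)\|_1\le\sup_{b\in\cC}\ip{\xi}{b}$.

Define $\xi'_j=-K$ if $r_j(\xi)>\delta$, and $\xi'_j=\xi_j$ otherwise. Then $\xi_j'\le\xi_j-r_j(\xi)+\delta$ for all $j$, so $\xi'\in D$. By \eqref{eq:width}, the expected number of $j$ with $\xi_j'\ne\xi_j$ is at most $\alpha m$, where $\alpha=C\delta^3$. Let $\mathsf H$ denote Shannon entropy. Fano's inequality in each coordinate, together with the concavity of $h$, gives
\[
\log\frac{|\Omega_m|}{|D|}\le\mathsf H(\xi)-\mathsf H(\xi')=\mathsf H(\xi\mid\xi')\le m\big(h(\alpha)+\alpha\log(2K)\big)\le C\delta^3\log(1/\delta)\,m .
\]
Finally, for $t>0$, Jensen's inequality and Hoeffding's lemma give
\[
t\sum_jd_j(P)\le\log\bE_P\,e^{-t\sum_j\xi_j}\le\log\frac{|\Omega_m|}{|D|}+\frac{t^2K^2m}2 .
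\]
Optimizing in $t$, we get $\sum_jd_j(P)\le Cm\,(\delta^3\log(1/\delta))^{1/2}\le\delta m/4$.
\end{proof}

\subsection{Small deficit in every coordinate}

Lower bounds on the measure of a set such as $D$ are the usual input to partial coloring; see \cite{RR} for the quadratic case. When partial colorings are iterated, the errors may pile up in the same directions, and one does not know in advance which coordinates will be left for the later rounds. In the next proof, the minimax theorem supplies an ordering of the coordinates in advance. Each block can then be asked to make only a small error on the span of the much earlier blocks.

\begin{theorem}\label{thm:measure}
Let $\delta>0$ be small, with $1/\delta$ an integer, and let $a_1,\dots,a_m\in\R^n$ be a $\delta^{1000}$-system. Then there is a decreasing pmf $P$ on $\Omega_m$ such that $d_j(P)\le\delta$ for every $j$, and every $\xi\in\supp P$ satisfies
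\begin{equation}\label{eq:support}
\sum_j\xi_j\ip{a_j}{x}_+^2\le6\delta|x|^2\qquad\text{for all }x\in\R^n .
\end{equation}
\end{theorem}

\begin{proof}
The decreasing pmfs whose support satisfies \eqref{eq:support} form a nonempty compact convex set, and each $d_j$ is linear. By the minimax theorem it is enough to find, for each probability vector $(c_j)$, one such pmf with $\sum_jc_jd_j(P)\le\delta$. Reorder the indices so that $c_1\ge c_2\ge\dots\ge c_m$.

For $k\ge0$ with $2^k\le m$, let
\[
I_k=\{j\le m:\ 2^k\le j<2^{k+1}\},\qquad S_k=\sum_{j\in I_k}a_ja_j^T,\qquad V_k=\spn\{a_j:\ j\in I_0\cup\dots\cup I_k\}.
\]
Let $\Pi_k$ be the orthogonal projection onto $V_k\cap V_{k-1}^\perp$, where $V_{-1}=\{0\}$. Its rank is at most $2^k$. Define
\[
M_k=\sum_{l\le k}\frac{\Pi_l}{(k-l+1)^2},\qquad N_k=S_k+M_k .
\]
Both operators are positive definite on $V_k$ and vanish on $V_k^\perp$. Their inverses below are taken on $V_k$. The $\Pi_l$ have orthogonal ranges, so
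\begin{equation}\label{eq:room}
\sum_kN_k\preceq\Big(1+\frac{\pi^2}6\Big)\Id\preceq3\,\Id .
\end{equation}

For $j\in I_k$ put $\tilde a_j=N_k^{-1/2}a_j$. Then $\sum_{j\in I_k}\tilde a_j\tilde a_j^T\preceq\Id$ and $\ip{a_j}{x}=\ip{\tilde a_j}{N_k^{1/2}x}$. Since $S_k\preceq\Id$ and $\tr S_k\le\delta^{1000}2^k$,
\[
\tr(\Pi_lS_k)\le\min\{2^l,\ \delta^{1000}2^k\}\le\delta^{500}\,2^{(k+l)/2}.
\]
Using $N_k\succeq M_k$, we obtain
\[
\sum_{j\in I_k}|\tilde a_j|^2\le\tr(M_k^{-1}S_k)=\sum_{l\le k}(k-l+1)^2\tr(\Pi_lS_k)\le C\delta^{500}2^k .
\]
So $|\tilde a_j|^2>\delta^{480}$ for at most $C\delta^{20}2^k$ indices $j\in I_k$. Fix $\xi_j=-K$ for these indices, and apply Proposition \ref{prop:average} to the remaining $\tilde a_j$, if there are any. This gives a decreasing pmf $P_k$ on $\{-K,\dots,K\}^{I_k}$ with
\[
\sum_{j\in I_k}d_j(P_k)\le\Big(\frac\delta4+CK\delta^{20}\Big)2^k\le\frac\delta2\,2^k .
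\]
Every $\xi$ in its support satisfies
\[
\sum_{j\in I_k}\xi_j\ip{a_j}{x}_+^2\le2\delta\ip{N_kx}{x}\qquad\text{for all }x .
\]

Let $P$ be the product of the $P_k$. It is decreasing, and \eqref{eq:room} gives \eqref{eq:support}. The deficits are nonnegative and $(c_j)$ is nonincreasing, so
\[
\sum_jc_jd_j(P)\le\frac\delta2\sum_k2^kc_{2^k}\le\delta\sum_jc_j=\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:KS}]
Any choice of signs gives the bound $|x|^2$, so we may assume that $\eps$ is small. Let $1/\delta=\lfloor\eps^{-1/1000}\rfloor$. For each $i$ consider the four vectors
\[
\sqrt{|\alpha_i|/2}\,(v_i,0),\quad-\sqrt{|\beta_i|/2}\,(v_i,0),\quad\sqrt{|\alpha_i|/2}\,(0,v_i),\quad-\sqrt{|\beta_i|/2}\,(0,v_i)
\]
in $\R^{2n}$. Together they form a $\delta^{1000}$-system $a_1,\dots,a_{4m}$. For each $i$ there is a vector $u_i\in\{-1,0,1\}^{4m}$, with at most four nonzero entries, such that for all $z=(x,x')\in\R^{2n}$,
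\[
\sum_ju_i(j)\ip{a_j}{z}_+^2=\tfrac12\varphi_i(\ip{v_i}{x})-\tfrac12\varphi_i(\ip{v_i}{x'}).
\]
Take $P$ from Theorem \ref{thm:measure}. By Lemma \ref{lem:decreasing} and subadditivity, $\Delta(P,6u_i)\le24/K=\frac13$. Condition \eqref{eq:support} is convex in $\xi$. So Lemma \ref{lem:sign} gives signs for which $\xi=\overline P+\sum_is_iu_i$ satisfies it. Since $-\overline P_j\le\delta$ for all $j$, we conclude that
\[
\frac12\sum_is_i\varphi_i(\ip{v_i}{x})-\frac12\sum_is_i\varphi_i(\ip{v_i}{x'})\le7\delta\,(|x|^2+|x'|^2).
\]
Taking first $x'=0$ and then $x=0$ proves the theorem, because $14\delta\le28\eps^{1/1000}$.
\end{proof}

\section{Orientations and modulus}\label{sec:orient}

\subsection{From $p=2$ to $1\le p\le2$}

On a graph, the inequality of Theorem \ref{thm:KS} can be applied to every monotone function of a given potential. This is why a single orientation serves a whole range of exponents.

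\begin{proposition}\label{prop:energy}
In the setting of Theorem \ref{thm:orient}, the set $F$ has an orientation such that, for all $f:V\to\R$ and all $1\le p\le2$,
\begin{equation}\label{eq:energy}
\Big|\sum_{e\in F}\si(e)(\nabla f(e))_+^p-\frac12\sum_{e\in F}\si(e)|\nabla f(e)|^p\Big|\le\delta\sum_{e\in E}\si(e)|\nabla f(e)|^p .
\end{equation}
\end{proposition}

\begin{proof}
Since $t_+^p-\frac12|t|^p=\frac12\sgn(t)|t|^p$, we must show that
\begin{equation}\label{eq:signed}
\Big|\sum_{e\in F}\si(e)\sgn(\nabla f(e))\,|\nabla f(e)|^p\Big|\le2\delta\sum_{e\in E}\si(e)|\nabla f(e)|^p .
\end{equation}
Start from any orientation. Let $L$ be the weighted Laplacian of $G$, let $L^\dagger$ be its pseudoinverse, and put
\[
v_e=\sqrt{\si(e)}\,(L^\dagger)^{1/2}(\mathbf 1_{e^+}-\mathbf 1_{e^-}).
\]
Then $\sum_{e\in E}v_ev_e^T\preceq\Id$ and $|v_e|^2=\si(e)\Reff(e)$, so $(v_e)_{e\in F}$ is an $\eps$-system. For $x=L^{1/2}f$ we have $\ip{v_e}{x}=\sqrt{\si(e)}\,\nabla f(e)$ and $|x|^2=\sum_{e\in E}\si(e)|\nabla f(e)|^2$. Apply Theorem \ref{thm:KS} with $\varphi_e(t)=t|t|$, and reverse the edges with $s_e=-1$. This proves \eqref{eq:signed} for $p=2$.

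Now let $1<p<2$. For $a\in\R$ and $\tau>0$, let $\psi_{a,\tau}(t)=\min\{\tau,(t-a)_+\}$. By translation and scaling,
\[
\int_0^\infty\!\!\int_\R\big(\psi_{a,\tau}(t')-\psi_{a,\tau}(t)\big)^2\,da\ \tau^{p-4}\,d\tau=c_p\,|t'-t|^p .
\]
Here $0<c_p<\infty$, because for $|t'-t|=1$ the inner integral is positive and at most $(1+\tau)\min\{1,\tau\}^2$. Each $\psi_{a,\tau}$ is nondecreasing, so $\nabla(\psi_{a,\tau}\circ f)(e)$ either vanishes or has the sign of $\nabla f(e)$. Apply the case $p=2$ to $\psi_{a,\tau}\circ f$ and integrate against $\tau^{p-4}\,da\,d\tau$. This gives \eqref{eq:signed} for $p$, with the same orientation and the same $\delta$. The case $p=1$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:orient}]
By \eqref{eq:energy}, for every $f$ the expression in Lemma \ref{lem:potential} is at least $(\frac12-\delta)\sum_{e\in E}\si(e)|\nabla f(e)|^p$. If $F=E$, it is also at most $(\frac12+\delta)\sum_{e\in E}\si(e)|\nabla f(e)|^p$. Take the infimum over $f$, and use Lemma \ref{lem:potential} for both $\vec G$ and $G$. (Inequality \eqref{eq:lower} is trivial when $\delta\ge\frac12$.)
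\end{proof}

\subsection{A probabilistic interpretation}

Let $\Ga$ be a finite nonempty family of simple paths on an unweighted graph. By \cite[Theorem 5.1]{AP}, the number $\Mod_2(\Ga)^{-1}$ is the minimum, over pmfs $\mu$ on $\Ga$, of the expected number of edges shared by two independent paths $\underline\ga,\underline\ga'$ with law $\mu$. A connecting family has the same modulus as its subfamily of simple paths. So Theorem \ref{thm:orient} says that a suitable one-way system only about doubles the least expected overlap, for all pairs of vertices at once.

\begin{corollary}
Let $G$ be unweighted with $\Reff(e)\le\eps$ for all $e$, and suppose that the number $\delta$ in Theorem \ref{thm:orient} is less than $\frac12$. Then $E$ has an orientation such that, for all $s\ne t$, some pmf $\mu$ on the directed simple paths from $s$ to $t$ satisfies
\[
\bE_\mu\,|\underline\ga\cap\underline\ga'|\le\frac{2}{1-2\delta}\,\Reff(s,t).
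\]
\end{corollary}

\subsection{Infinite graphs}

Since $\delta$ does not depend on the size of $G$, the theorem passes to the limit. The hypothesis below says that $\si(e)$ times the wired effective resistance of $e$ is at most $\eps$.

\begin{corollary}
Let $G$ be infinite, connected and locally finite. Suppose that
\[
\si(e)|\nabla f(e)|^2\le\eps\sum_{e'\in E}\si(e')|\nabla f(e')|^2
\]
for every edge $e$ and every finitely supported $f$. Then $E$ has an orientation such that \eqref{eq:lower} and \eqref{eq:upper} hold, for all $1\le p\le2$, whenever one of the disjoint nonempty sets $A,B$ has finite complement.
\end{corollary}

\begin{proof}
Exhaust $V$ by finite sets $V_n$. Let $G_n$ be obtained by identifying $V\setminus V_n$ to one vertex and deleting loops. Every edge of $G_n$ has $\si(e)\Reff(e)\le\eps$, so Proposition \ref{prop:energy} orients all of $G_n$. Along a subsequence, the direction of each edge is eventually constant. The limiting orientation satisfies \eqref{eq:energy}, with $F=E$, for every $f$ that is constant off a finite set. Concl with Lemma \ref{lem:potential}, after identifying the cofinite set to one vertex.
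\end{proof}

In particular, suppose that such a graph is transient and that $\delta<\frac12$. Then the $2$-modulus of the directed walks from a fixed vertex to $V\setminus V_n$ stays bounded away from zero, and so does that of the directed walks coming back.

\section{Examples}\label{sec:examples}

The first two examples show the limits of Theorem \ref{thm:orient}. The last two show that the two obvious constructions do not prove it. From Example \ref{ex:largep} on, $\si\equiv1$.

\begin{example}[The factor $\frac12$]\label{ex:half}
Orient all the edges of any graph. Let $f$ be an extremal potential for $\Mod_p\Ga(A,B)$. Using $f$ for $\vec\Ga(A,B)$ and $1-f$ for $\vec\Ga(B,A)$ in Lemma \ref{lem:potential}, we get
\[
\Mod_p\vec\Ga(A,B)+\Mod_p\vec\Ga(B,A)\le\Mod_p\Ga(A,B).
\]
So in one of the two directions at most half of the modulus is retained.
\end{example}

\begin{example}[Exponents $p>2$]\label{ex:largep}
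Take a path of $\ell$ hops from $s$ to $t$, replace each edge by $k\ell$ parallel edges, and add one more edge joining $s$ to $t$. Every edge has $\Reff(e)\le1/k$, and $\Mod_p\Ga(t,s)\ge1$. Consider any orientation. By symmetry, suppose that the extra edge points from $s$ to $t$. The density equal to $1/\ell$ on all other edges, and to $0$ on the extra edge, is admissible for $\vec\Ga(t,s)$. Hence
\[
\Mod_p\vec\Ga(t,s)\le k\ell^{2-p}.
\]
For $p>2$ this tends to $0$ as $\ell\to\infty$, however large $k$ is.
\end{example}

\begin{example}[Random orientations]\label{ex:random}
Take a path of $\ell$ hops from $s$ to $t$ and replace each edge by $k$ parallel edges, so that $\Reff(e)=1/k$. Orient the edges independently and uniformly. Then $\vec\Ga(s,t)$ is nonempty only with probability $(1-2^{-k})^\ell$, which tends to $0$ as $\ell\to\infty$.
\end{example}

\begin{example}[Eulerian orientations]\label{ex:euler}
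Let $k\ge2$ and $\ell=k^2$, and let $V=\Z/N\Z$ with $N$ large. Join $i$ to $i+1$ by $2k^3$ parallel edges, and join $i$ to $i+\ell$ by one long edge. Then $\Reff(e)\le1/(2k)$ for all $e$. Orient half of each bundle in each direction, and orient the long edges from $i$ to $i+\ell$. This orientation is Eulerian, so it halves every cut exactly.

Let $B=\{1,\dots,\ell\}$ and $A=\{2\ell+1,\dots,3\ell\}$. The long edges provide $\ell$ disjoint paths of two hops between these sets, so $\Mod_2\Ga(A,B)\ge k^2/2$. Let $f$ be $0$ on $A$, $1$ on $B$, and linear on each of the two remaining arcs. Along the short arc, $f$ does not increase across any long edge, and the bundles contribute $k^3/(\ell+1)<k$ to the sum in Lemma \ref{lem:potential}. The contribution of the long arc tends to $0$ as $N\to\infty$. Thus, for large $N$,
\[
\Mod_2\vec\Ga(A,B)\le k\le\frac2k\,\Mod_2\Ga(A,B).
\]
\end{example}

\end{document}
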